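# Rank Aggregation from Randomly Flipped Bradley-Terry-Luce Comparisons: A Nearly Optimal Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise comparisons are often reversed at random, by careless respondents or deliberately for privacy. Under a Bradley-Terry-Luce (BTL) model, such flips make the log-likelihood non-concave, and guarantees for the usual convex substitute deteriorate as the scores spread out. We ask whether this forces efficient algorithms to converge slowly, and show that it does not. Suppose m pairs of n items are drawn independently from an arbitrary distribution, and each BTL outcome is flipped independently with the same unknown probability below 1/2. For every fixed ε > 0, we give a polynomial-time algorithm that estimates the preference probabilities with mean squared error O(n/m^{1−ε}) under the sampling distribution. The constant depends only on ε, and the rate is optimal up to the factor m^ε. The algorithm also returns a permutation. If every pair that can be sampled has margin at least γ, its expected excess pairwise disagreement is O(n/(γm^{1−ε})). The proof rests on time-reversibility: a pair lying on many directed cycles can be estimated from those cycles, and the remaining pairs can be peeled off greedily.

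## 1. Introduction

Rank aggregation from pairwise data asks for a global ranking of n items given noisy comparisons between them. Rajkumar & Agarwal (2014) posed it as a statistical problem: pairs are drawn from an unknown distribution μ, and a ranking is judged by how often it disagrees with a new comparison. They identified conditions under which standard algorithms converge, starting from the equivalence of the BTL model with time-reversibility. Their bounds concern exact recovery. They require Ω(n⁴) comparisons and depend on the probability of the rarest pair. For rank centrality they also depend on the *dynamic range*, the ratio of the largest score to the smallest.

This paper seeks rates that depend on neither quantity. For clean BTL data, computation is no obstacle, since the log-likelihood is concave. This changes if each outcome is flipped with some fixed probability. A lopsided comparison then has constant variance, although it says almost nothing about the scores. Debiasing restores convexity, but the resulting bounds pay for this mismatch through the dynamic range. To our knowledge, the best efficient guarantees valid for all μ and all scores decay like m^{−1/2}, while the statistical rate is n/m. For general halfspaces with random flips, there is evidence that such a quadratic gap is inherent (Diakonikolas et al., 2023).

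We show that for pairwise comparisons there is no polynomial gap. For every fixed ε > 0, the rate n/m^{1−ε} is attainable in polynomial time, uniformly over μ, the scores and the flip probability. This is a polynomial improvement on √(n/m) whenever m ≥ n^{1+c} for a constant c > 0.

| Efficient method with rate near n/m | Flips | Any μ | Any dynamic range |
|---|---|---|---|
| BTL maximum likelihood | × | √ | √ |
| Debiased logistic loss (Chowdhury et al., 2024) | √ | √ | × |
| Multistage sorting (Mao et al., 2018) | √ | × | infinite limit only |
| This paper (within a factor m^ε) | √ | √ | √ |

*Figure 1.* Settings covered by efficient methods.

**Related Work.** Clean BTL estimation on general graphs is well studied (Negahban et al., 2012; Shah et al., 2016; Yang & Ma, 2026). With flips, Chowdhury et al. (2024) analyze a debiased loss for bounded scores. As all score ratios diverge, our model becomes noisy sorting (Braverman & Mossel, 2008). There, Mao et al. (2018) obtain near-optimal efficient rates under uniform sampling and leave constrained designs open. Graf et al. (2024) treat more general monotone matrices, also under uniform sampling. On arbitrary graphs, Makarychev et al. (2013) find a feedback arc set of cost (1+δ)OPT + n polylog n. They allow an adversary to undo flips, which we do not. Hazan et al. (2012) predict as well as the best ranking at rate Õ(√(n/m)) with no model assumption.

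Several ingredients have earlier sources. Our graph decomposition follows Arora et al. (2010), and our filter adapts one from robust statistics (Dong et al., 2019). We count paths by color-coding (Alon et al., 1995), which Hopkins & Steurer (2017) used for estimation. The peeling analysis combines the private set cover argument of Gupta et al. (2010) with the principle that privacy prevents overfitting (Dwork et al., 2015). Randomizing data in order to reuse it appears in Tian & Taylor (2018). Behnezhad & Ferrante (2026) use four-cycles to infer edge directions from noiseless, actively chosen comparisons.

**Summary and Organization.** Figure 1 places the result. Section 2 sets up the problem, and Section 3 develops tools for handling the sample. Section 4 contains the main argument. Section 5 gives the convergence theorems and a lower bound. The proofs are in the supplementary material.

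## 2. Preliminaries, Notation, and Background

**Setup.** We use the model of Rajkumar & Agarwal (2014). Each of m independent observations consists of a pair {i, j}, drawn with probability $\mu_{ij}=\mu_{ji}$, and an outcome in which j is preferred with probability $P_{ij}=1-P_{ji}$. A permutation σ has error

$$\mathrm{er}[\sigma]=\sum_{i\ne j}\mu_{ij}P_{ij}\,\mathbf 1(\sigma(i)<\sigma(j)).$$

**Definition 1 (Flipped BTL condition).** The matrix **P** satisfies the *flipped BTL condition* with parameter β ∈ (0,1] if

$$P_{ij}=\tfrac12+\beta\big(p_{ij}-\tfrac12\big)\qquad(i\ne j),$$

where $p_{ij}=w_j/(w_i+w_j)$ for some positive scores $w_1,\dots,w_n$, or p is a limit of such matrices.

The flip probability is (1−β)/2. Expected losses are continuous in p, so in proofs we assume that scores exist. Our estimation arguments use only

$$p_{ij}+p_{ji}=1,\qquad w_i\,p_{ij}=w_j\,p_{ji}. \tag{1}$$

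Define

$$\|\widehat{\mathbf P}-\mathbf P\|_\mu^2=\sum_{i<j}\mu_{ij}(\widehat P_{ij}-P_{ij})^2,\qquad \mathcal L_{\mathbf P}(\sigma)=\sum_{i\ne j}\mu_{ij}\big(P_{ij}-\tfrac12\big)_+^2\,\mathbf 1(\sigma(i)<\sigma(j)).$$

**Notation.** Fix ε ∈ (0,1) and set

$$\Lambda=m^\varepsilon,\quad \delta=\frac{\varepsilon}{10},\quad r=\Big\lceil\frac4{\delta^2}\Big\rceil,\quad b=\Big\lceil\frac{2r}\delta\Big\rceil+1,\quad \ell=2b\Big(\Big\lceil\frac6\varepsilon\Big\rceil+2\Big),\quad a=\frac{\delta}{4\ell+4}.$$

For upper bounds we may assume that n ≤ m and that m is large in terms of ε. We write X ≲ Y if $X\le Y(\log m)^C$ for a constant C depending only on ε. "With high probability" (w.h.p.) means with probability $1-m^{-\omega(1)}$.

For matrices, ‖·‖ is the operator norm, $\|\cdot\|_q$ the Schatten norm, $\|\cdot\|_{\max}$ the largest absolute entry, and ρ(·) the spectral radius. An edge {i, j} has two *arcs*, and the arc (i, j) has *weight* $p_{ij}$. As usual, real arithmetic and eigendecomposition count as polynomial-time operations.

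**Background Results.** Besides Hoeffding's and Bernstein's inequalities, we use the following.

**Theorem 2.** *In Parts 1 and 2, let the ξ's be independent, centered and 1-sub-Gaussian.*

1. *(Tropp, 2012.) For symmetric $M_e$ of dimension at most 2m, w.h.p. $\|\sum_e\xi_eM_e\|\le\|\sum_eM_e^2\|^{1/2}\log m$.*
2. *(Iterated Khintchine inequality.) For q ≥ 2, the variable $X=\sum c_{i_1\dots i_k}\xi^{(1)}_{i_1}\cdots\xi^{(k)}_{i_k}$ has $L^q$ norm at most $(C\sqrt q)^k\|c\|_2$. Hence for constant k, w.h.p. $|X|\lesssim\|c\|_2$.*
3. *(Even et al., 1998.) Minimum feedback arc set with nonnegative weights has a polynomial-time O(log n log log n)-approximation.*

## 3. Properties of the Comparison Sample

In Sections 3 and 4 the compared pairs are fixed and β is known. We work with a simple bipartite graph in which every edge has been compared κ times, with at most m comparisons in all. Section 5 reduces to this case.

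An adaptive algorithm would like fresh outcomes on the same graph. The next lemma provides a substitute. It distorts both arcs of an edge by the same factor, so time-reversibility is preserved exactly.

**Lemma 3 (Looks).** *Given K ≲ 1, there is $s_0$ with $1\le s_0\lesssim1/\beta$ such that each edge can be included in up to K adaptively chosen* looks*. A look returns estimates $\tilde p_{ij},\tilde p_{ji}$ for each requested edge e = {i, j}. Conditionally on the past:*

1. *The look is a function of independent bits, κ for each edge.*
2. *Each estimate is an average of κ terms in $[-s_0,s_0]$, one for each bit of its edge.*
3. *The two estimates have means $\omega_ep_{ij}$ and $\omega_ep_{ji}$, where $|\omega_e-1|\le1/\log^2m$.*

The procedures of Sections 3 and 4 access outcomes only through looks. Each estimate is sub-Gaussian with parameter $s=s_0/\sqrt\kappa\ge m^{-1/2}$. Put $\bar s=\max(1,s)$.

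A *peeling process* starts with a set of live edges. At each step it offers at most 2m *candidates*, determined by the earlier choices. A candidate is a set of arcs on distinct live edges. One candidate is chosen, and its edges cease to be live.

**Lemma 4 (Peeling).** *Suppose a peeling process always ends within T steps, its candidates have at most q arcs, and every step offers a candidate of total weight at most B. Using O(log² m) looks, one can find in polynomial time a run whose chosen arcs have total weight $\lesssim T(B+s\sqrt q)$ w.h.p.*

We may split an item into copies that share its score and divide its edges among them. This preserves (1).

**Definition 5 (Flat piece).** A *flat piece* is a simple bipartite graph on N copies of items, with no isolated vertices, maximum degree d and at least Nd/8 edges, such that

$$(A^{2r})_{xx}\le m^\delta/N\quad\text{for every vertex }x.$$

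Here A is the adjacency matrix divided by d.

**Lemma 6 (Decomposition).** *The edges of a simple bipartite graph with at most n vertices and m edges can be partitioned in polynomial time into flat pieces with $\lesssim nm^\delta$ vertices in total.*

## 4. Time-Reversibility on a Flat Piece

Fix a flat piece with sides U and V. We aim to estimate a constant fraction of its edges with total squared error about $Ns^2$. This is easy if $d\le\Lambda\bar s^2$, so until Proposition 12 we assume

$$d>\Lambda\bar s^2,\qquad t_0:=\Lambda s\bar s/d<t\le1.$$

An edge set E is at *level t* if $\sum_{uv\in E}p_{vu}\le tNd$, where u ∈ U and v ∈ V. It is *large* if |E| ≥ cNd for a constant c > 0 depending only on ε. The whole piece is large and at level 1. We will either estimate much of E or pass to a lower level.

Define N × N matrices F, D and R as follows. For uv ∈ E, let

$$F_{uv}=p_{uv}/d,\qquad D_{vu}=p_{vu}/(td),$$

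with all other entries zero. Let R be diagonal, with $R_{xx}=\sum_y(D_{xy}+D_{yx})$, so that tr R ≤ 2N. Finally put

$$W_i=(FD)^iF,\qquad \psi=\frac{s}{t\sqrt d},\qquad h=\frac{m^{3\delta}}N,\qquad\theta=\frac{m^{-\delta}}N.$$

### 4.1. Regularization

For λ ∈ {1, 1/2, 1/4, …} with λ ≥ m^{−2}, let $\Pi_\lambda$ project onto the eigenvectors of A whose eigenvalues have modulus in (λ/2, λ].

**Definition 7 (Regularity).** A set E at level t is *regular* if:

- (R1) $R_{xx}\lesssim1+\psi$ for all x;
- (R2) $\sum_yA_{xy}R_{yy}\lesssim1$ for all x incident to E;
- (R3) $\lambda\|\Pi_\lambda R\Pi_\lambda\|\lesssim\lambda+1/\Lambda$ for all λ.

When ψ is large, individual entries of R can be hidden by noise. The averages in (R2) and (R3) remain estimable.

**Lemma 8.** *Given a large set at level t, one can w.h.p. find a regular subset containing at least half its edges, in polynomial time and with ≲ 1 looks.*

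Regularity prevents directed walks from concentrating on a small set of vertices.

**Lemma 9.** *If E is regular, then $\|W_i\|_{\max}\lesssim1/d$ for 0 ≤ i ≤ ℓ, and $\|W_i\|_{\max}\lesssim h$ for 2b−1 ≤ i ≤ ℓ.*

### 4.2. The Cycle Test

By (1), reversing a walk from u to v multiplies the product of its arc weights by $w_u/w_v=p_{vu}/p_{uv}$. Algorithm 1 uses this identity wherever enough walks are available.

> **Algorithm 1: CycleTest**
>
> **Input:** A regular set E at level t.
>
> Take one look at E. Draw ⌈log² m⌉ independent uniform colorings of E with colors 1, …, 2ℓ+1.
>
> For each coloring, form $\widehat F_i,\widehat D_i$ like F and D, using $\tilde p$ in place of p and only the edges of color i. Compute
> $$\widehat Z=\widehat F_1\widehat D_2\widehat F_3\cdots\widehat F_{2\ell+1},\qquad\widehat Y=(\widehat D_{2\ell+1}\widehat F_{2\ell}\cdots\widehat D_1)^\top.$$
>
> *Accept* uv ∈ E if $\widehat Z_{uv}\ge\theta$ for some coloring, and use the first such coloring below.
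>
> **Output:** For each accepted edge, $\hat p_{vu}=0$ if ψ > 1. Otherwise $\hat p_{vu}=o/(1+o)$, where $o=t(\widehat Y_{uv})_+/\widehat Z_{uv}$.

**Lemma 10.** *W.h.p. both of the following hold.*

1. *The accepted edges have total squared error $\lesssim\Lambda^2Ns^2$.*
2. *The restrictions F′, D′ of F, D to the rejected edges satisfy $\rho(F'D')\lesssim m^{-4a}$.*

### 4.3. Descent to a Lower Level

A nonnegative matrix with small spectral radius has a small row sum, and so do its principal submatrices. This supplies the light candidates that Lemma 4 needs.

**Lemma 11.** *Suppose the rejected set is large and satisfies Part 2 of Lemma 10. In polynomial time and with ≲ 1 looks, one can w.h.p. find a subset containing at least half its edges that is*

1. *at level $m^{-a}$, after possibly exchanging U and V, if t = 1;*
2. *at level $tm^{-a/2}$, if $t\le m^{-a}$.*

The *direct estimate* of $p_{vu}$ is $\tilde p_{vu}/(\tilde p_{vu}+\tilde p_{uv})$ from one look, clipped to [0,1]. W.h.p. its error is at most $b_0=\min(1,10s\log m)$.

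> **Algorithm 2: TestAndPeel**
>
> **Input:** A flat piece.
>
> If $d\le\Lambda\bar s^2$, return direct estimates for all edges. Otherwise let E be the whole piece and t = 1.
>
> While $t>t_0$:
> 1. Regularize E (Lemma 8) and run CycleTest.
> 2. If at least half of E is accepted, return those estimates.
> 3. Otherwise replace (E, t) by the subset and level from Lemma 11.
>
> Return the direct estimates of $p_{vu}$ on E, replacing those at most $2b_0$ by zero.

**Proposition 12.** *On any flat piece, Algorithm 2 runs in polynomial time and uses ≲ 1 looks. W.h.p. it estimates a fraction $c_\varepsilon>0$ of the edges with total squared error $\lesssim\Lambda^2Ns^2$.*

## 5. Convergence under the Flipped BTL Condition

### 5.1. Arbitrary Fixed Pairs

Repeatedly decomposing the unestimated edges and applying Algorithm 2 gives the following.

**Theorem 13.** *For each ε > 0 there are a constant $C_\varepsilon$ and a randomized polynomial-time algorithm with the following property. Let* **P** *satisfy the flipped BTL condition. Given β and independent outcomes on any list of pairs $(i_k,j_k)_{k\le m}$, with repetitions allowed, the algorithm returns estimates with*

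$$\mathbf E\sum_{k=1}^m(\hat p_{i_kj_k}-p_{i_kj_k})^2\le C_\varepsilon\,nm^\varepsilon/\beta^2.$$

### 5.2. Random Pairs and Unknown Flip Probability

The next theorem is our main result.

**Theorem 14.** *For each ε > 0 there are a constant $C_\varepsilon$ and a randomized polynomial-time algorithm with the following property. Let μ be arbitrary, and let* **P** *satisfy the flipped BTL condition with unknown β. From m independent observations, the algorithm returns a matrix $\widehat{\mathbf P}$ and a permutation $\hat\sigma$ with*

$$\mathbf E\|\widehat{\mathbf P}-\mathbf P\|_\mu^2\le\frac{C_\varepsilon\,n}{m^{1-\varepsilon}},\qquad\mathbf E\,\mathcal L_{\mathbf P}(\hat\sigma)\le\frac{C_\varepsilon\,n}{m^{1-\varepsilon}}.$$

The permutation adapts to the margins $\gamma_{ij}=|P_{ij}-\frac12|$ without knowing them.

**Corollary 15.** *In the setting of Theorem 14, for every γ > 0,*

$$\mathbf E\,\mathrm{er}[\hat\sigma]-\min_\sigma\mathrm{er}[\sigma]\le2\sum_{i<j}\mu_{ij}\gamma_{ij}\mathbf 1(\gamma_{ij}<\gamma)+\frac{2C_\varepsilon\,n}{\gamma\,m^{1-\varepsilon}}.$$

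*The first term vanishes if $\gamma_{ij}\ge\gamma$ on the support of μ.*

### 5.3. Tightness of the Bounds

A standard construction shows that only the factor $m^\varepsilon$ can be improved.

**Proposition 16.** *Let n ≥ 4, β ∈ (0,1] and 0 < γ ≤ β/4. Consider flipped BTL distributions with parameter β and margins at least γ on the support of μ. The minimax risks for $\|\widehat{\mathbf P}-\mathbf P\|_\mu^2$ and $\mathcal L_{\mathbf P}$ are Ω(min(γ², n/m)). The minimax excess disagreement is Ω(min(γ, n/(γm))).*

## 6. Conclusion

Random flips destroy the concavity of the BTL log-likelihood, but they do not change the exponent of the rate attainable in polynomial time. This holds for every sampling distribution and every dynamic range. The argument needs a common flip probability, and it returns probabilities and a ranking rather than a score vector. Its dependence on ε is large, and we make no claim of practical efficiency. Replacing $m^\varepsilon$ by a polylogarithm and fitting scores at the same rate remain open.

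# Supplementary Material

## Proof of Lemma 3

Encode a comparison of i and j as y ∈ {±1}, with $\mathbf Ey=\beta(2p_{ij}-1)$. Let η = 1/(K log³ m). At each look, release a new bit z ∈ {±1} with $\mathbf E[z\mid y]=\eta y$.

For this comparison, let $g(y)=\prod(1+\eta yz')$, where the product is over its previously released bits z′. This is a known function, with values in $1\pm2/\log^3m$. Requests depend on outcomes only through released bits. So, given the past, the outcomes are independent, and y has law $\Pr(y)g(y)/\bar g$, where $\bar g=\sum_y\Pr(y)g(y)$.

On {±1}, write

$$\frac{1\pm y/\beta}{2g(y)}=c_\pm+c'_\pm y,$$

and report $c_\pm+c'_\pm z/\eta$. The reports are bounded by $s_0=4/(\beta\eta)$. Their conditional means are $p_{ij}/\bar g$ and $p_{ji}/\bar g$. Average over the κ comparisons of the edge, and let $\omega_e$ be the average of their values $1/\bar g$. □

## Proof of Lemma 4

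Condition on the past and take one look. Let ĉ(C) be the estimated weight of a candidate C, and c(C) its mean. The mean is within a factor 2 of the true weight. A candidate involves at most Q = qκ bits, and each changes ĉ by at most $\Delta=2s_0/\kappa$. Note that $\Delta\sqrt Q=2s\sqrt q$.

Put H = 2 log m and $\eta=1/((2H+3)\sqrt Q)$. At every step, choose C with probability proportional to $\exp(-\eta\hat c(C)/\Delta)$.

*Stability.* Let z and z′ be bit vectors differing in one bit, which belongs to the edge e. Along a run, let $\pi_i$ be the probability under z that the choice at step i contains e, given the earlier choices.

Changing z to z′ multiplies the normalizing constant at step i by at most $1+(e^\eta-1)\pi_i$. The edge is chosen at most once. Therefore

$$\Pr\nolimits_z(\text{run})\le\exp\Big(\eta+2\eta\sum_i\pi_i\Big)\Pr\nolimits_{z'}(\text{run}).$$

Under z, the quantity $\mathbf 1(e\text{ not chosen by step }k)\exp(\sum_{i\le k}\pi_i)$ is a nonnegative supermartingale. If $\sum_i\pi_i>H+1$, it exceeds exp(H) at some time. This has probability at most $m^{-2}$. Hence every function X of the run with values in [0, T] satisfies

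$$\mathbf E_zX\le\exp(Q^{-1/2})\,\mathbf E_{z'}X+T/m^2.$$

The same holds with z and z′ exchanged, so

$$|\mathbf E_zX-\mathbf E_{z'}X|\le2Q^{-1/2}\min(\mathbf E_zX,\mathbf E_{z'}X)+T/m^2.$$

If ξ is a centered function of one bit with range at most Δ, conditioning on the other bits gives

$$|\mathbf E[\xi X]|\le\Delta\big(2Q^{-1/2}\,\mathbf EX+T/m^2\big). \tag{2}$$

*Cost.* Let $C_i$ be the chosen candidate, and $C_i^*$ the first candidate offered at step i that has weight at most B. Both are functions of the run. For each arc and each bit of its edge, apply (2) with X equal to the number of steps at which $C_i^*$ contains the arc. These counts sum to at most TQ, so

$$\Big|\mathbf E\sum_i\big(\hat c(C_i^*)-c(C_i^*)\big)\Big|\le\Delta\big(2T\sqrt Q+2T/m\big)=O(Ts\sqrt q).$$

The same bound holds for $C_i$. The choice at each step has entropy at most log(2m). Its expected value of ĉ therefore exceeds the minimum by at most $(\Delta/\eta)\log(2m)\lesssim s\sqrt q$. Combining these bounds gives $\mathbf E\sum_ic(C_i)\lesssim T(B+s\sqrt q)$.

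*Confidence.* Perform ⌈log² m⌉ runs with separate looks. By Markov's inequality, applied conditionally to each run, w.h.p. one of them meets the bound up to a constant factor. One more look estimates each run's weight within a factor 2 and an additive $O(s\sqrt{Tq}\log m)$. Return the run with the smallest estimate. □

## Proof of Lemma 6

Discard isolated vertices, and let d be the average degree rounded up. Split each vertex into copies of degree d and at most one copy of smaller degree. This at most doubles the number of vertices, so the result has at least Nd/8 edges.

If it is not flat, choose x with $\|A^re_x\|_2^2>m^\delta/N$. The vectors $A^ie_x$ are nonnegative, have $L_1$ norm at most 1, and have nonincreasing $L_2$ norms. As N ≤ 2m, one of them, f, satisfies

$$\|f\|_2^2>m^\delta/N,\qquad\|Af\|_2\ge\alpha\|f\|_2,\qquad\alpha:=(2m)^{-1/(2r)}.$$

Let $S=\{y:f_y\ge\alpha^2\|f\|_2^2/4\}$. The part of f outside S has norm at most $\alpha\|f\|_2/2$. So $g=A(f\mathbf 1_S)$ has $\|g\|_2\ge\alpha\|f\|_2/2$ and $\|g\|_1\le1$. The set $S'=\{y:g_y\ge\|g\|_2^2/2\}$ carries at least half of $\|g\|_2^2$.

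It follows that $|S\cup S'|\le12Nm^{-\delta}/\alpha^2$, and that the graph induced on S ∪ S′ has adjacency norm at least αd/3.

A graph of degeneracy k and maximum degree at most d has adjacency norm at most $2\sqrt{kd}$, as one sees by orienting it with out-degrees at most k. The induced graph therefore contains a subgraph of minimum degree at least α²d/36. We find it by repeatedly deleting vertices of smaller degree, and repeat the whole procedure on it.

Each iteration shrinks the vertex count by a factor at least $m^{\delta/2}$, so there are at most 3/δ iterations. In total, the average degree falls by a factor at most $2(72/\alpha^2)^{3/\delta}\le m^\delta$.

Thus a graph with M edges yields a flat piece with some number M′ of edges and at most $nm^\delta M'/M$ vertices. Remove those edges and continue. The ratios M′/M sum to at most 1 + log m. □

## Proof of Lemma 8

We delete vertices together with their edges in E. The matrix A stays fixed, and R can only decrease. There will be O(log³ m) deletion rounds, each removing at most φN vertices, where φ = 1/log⁴ m. Since E is large, at least half of it survives.

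*(R1) and (R2).* W.h.p. one look estimates each $R_{xx}$ within a factor 2 and an additive ψ log m. It estimates each $\sum_yA_{xy}R_{yy}$ within a factor 2 and an additive $s\log m/(td)\le1$, because that sum involves at most d² distinct edges.

Each true quantity has average at most 2 over x, so it exceeds 2/φ at no more than φN vertices. Delete the vertices whose estimates show that it exceeds 2/φ. The survivors satisfy (R1) and (R2).

*(R3).* Fix λ, and write $\Pi=\Pi_\lambda$ and G = ΠRΠ. Since the graph is simple,

$$\Pi_{xx}\le4(A^2)_{xx}/\lambda^2\le4/(d\lambda^2).$$

The matrices $M_{uv}=\Pi(e_ue_u^\top+e_ve_v^\top)\Pi$ therefore satisfy $\|\sum M_{uv}^2\|\le8/\lambda^2$. By Theorem 2(1), a look gives a matrix Ĝ that is w.h.p. within $\nu=3s\log m/(td\lambda)$ of its mean in operator norm.

Set $Y=(1+2/\log^2m)(\widehat G+\nu\Pi)$. Then

$$G\preceq Y\preceq(1+4/\log^2m)\,G+3\nu\Pi.$$

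Let q = ⌈log m⌉. Delete every x with $(Y^{q-1})_{xx}>\operatorname{tr}(Y^{q-1})/(\phi N)$, and let R′ and G′ be the new matrices. We have 0 ⪯ G′ ⪯ Y. Jensen's inequality in an eigenbasis of G′ gives the first inequality in

$$\operatorname{tr}(G'^q)\le\operatorname{tr}(G'Y^{q-1})=\sum_xR'_{xx}(Y^{q-1})_{xx}\le\frac2\phi\operatorname{tr}(Y^{q-1})\le\frac2\phi N^{1/q}\|Y\|_q^{q-1}.$$

Here $N^{1/q}\le3$. Suppose $\|G\|_q\ge C(1/\phi+q\nu)$ for a large absolute constant C. Then $\|Y\|_q\le(1+1/q)\|G\|_q$, and so $\operatorname{tr}(G'^q)\le\frac12\operatorname{tr}(G^q)$.

Initially $\|G\|_q\le2N$, and this norm never increases. After O(log² m) rounds, therefore, $\|G\|\lesssim1+s/(td\lambda)$. As s/(td) ≤ 1/Λ, this is (R3). Repeat for each of the O(log m) values of λ. □

## Proof of Lemma 9

Let J be the diagonal indicator of the vertices incident to E. Then D = JDJ, and F ≤ JAJ entrywise. By (R2),

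$$JAD\text{ has row sums}\lesssim1,\qquad DAJ\text{ has column sums}\lesssim1. \tag{3}$$

The first claim follows because $\|F\|_{\max}\le1/d$. By (3), for the second it suffices to bound the entries of $J(AD)^{2b-1}AJ$.

Choose a power of two $\lambda_0\in[m^{-\delta/r},2m^{-\delta/r})$. Write A = T + L, where T is the part with eigenvalues of modulus above $\lambda_0$. Flatness gives

$$|T|_{xx}\le\lambda_0^{-2r}(A^{2r})_{xx}\le h. \tag{4}$$

Summing (R3) over scales gives

$$\|R^{1/2}|T|^{1/2}\|^2\lesssim1,\qquad\|R^{1/2}|L|^{1/2}\|^2\lesssim\lambda_0.$$

Here we used $1/\Lambda\le\lambda_0$. Eigenvalues below $m^{-2}$ are covered by ‖R‖ ≤ 4m.

By Cauchy–Schwarz, $|f^\top Dg|\le\|R^{1/2}f\|_2\|R^{1/2}g\|_2$. So for X, X′ ∈ {A, T, L},

$$\big\||X|^{1/2}D|X'|^{1/2}\big\|\lesssim1,\quad\text{and this is}\lesssim\lambda_0\text{ if }X=X'=L. \tag{5}$$

Split the product at its middle D. Expand the left half from the middle outward:

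$$J(AD)^{b-1}A=\sum_{i=0}^{b-1}J(AD)^{b-1-i}\,T(DL)^i+JL(DL)^{b-1}.$$

Expand the right half symmetrically. By (5), any resulting term in which one half uses only L has operator norm $\lesssim\lambda_0^{b-1}\lesssim m^{-2}\le h$.

Every other term has the form

$$J(AD)^k\,\big[\,T(DL)^iD(LD)^{i'}T\,\big]\,(DA)^{k'}J.$$

By (5), the bracket equals $|T|^{1/2}M|T|^{1/2}$ with ‖M‖ ≲ 1. By (4), its entries are ≲ h. By (3), the outer factors preserve this bound. □

## Proof of Lemma 10

Fix a coloring. Different colors use disjoint edges, so the factors of Ẑ are independent, as are those of Ŷ. Let Z and Y be the means. Each $\omega_e$ multiplies both arcs of its edge, so (1) gives, walk by walk,

$$t\,Y_{uv}=\frac{p_{vu}}{p_{uv}}\,Z_{uv}. \tag{6}$$

By (R1) and Lemma 9,

$$Y_{uv}\lesssim(DW_{\ell-1}D)_{vu}\lesssim(1+\psi)^2h. \tag{7}$$

Put $\zeta^2=\bar s^2(1+\psi)^2/d$. The assumptions on d and t give $\zeta^2\le2\bar s^2/d+2(s\bar s/(td))^2\le4/\Lambda$.

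**Step 1: concentration.** We claim that w.h.p.

$$\|\widehat Z-Z\|_{\max}\lesssim\zeta h, \tag{8}$$

$$\|\widehat Z-Z\|_{\max}+\|\widehat Y-Y\|_{\max}\lesssim\psi h\quad\text{if }\psi\le1. \tag{9}$$

Write each factor of Ẑ as mean plus noise, and expand. Fix a term in which a nonempty set I of positions is noisy. Call the other positions *clean*. Clean factors are entrywise at most 2F or 2D.

By Theorem 2(2), the (u, v) entry of this term is $\lesssim\sqrt{V_{uv}}$. Here V is the ordered product of the following matrices:

- the entrywise square of the product of F's and D's along each maximal clean stretch;
- $(s^2/d)\,JAJ$ at each noisy odd position;
- $\psi^2JAJ$ at each noisy even position.

The entrywise square of a nonnegative matrix M is at most $\|M\|_{\max}M$. Hence $V\le c_IM_I$ entrywise. Here $M_I$ is the word FDF⋯F with its noisy letters replaced by JAJ. The number $c_I$ is the product of the scalars listed above and the largest entries of the clean stretches.

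Call an even position a *link* if it is noisy or adjacent to a noisy position. There are g ≥ 1 links, and they separate g+1 *blocks*. Each block is a single noisy odd letter or a clean word $W_i$. Call the latter *long* if i ≥ 2b−1.

A clean link has a noisy neighbor. So a maximal clean stretch is either a single link or one block with up to two links attached. By (R1), D has row and column sums ≲ 1+ψ. Together with Lemma 9, this bounds the contributions to $c_I$:

- each link contributes $\lesssim(1+\psi)^2$;
- each block contributes $\lesssim\bar s^2/d$;
- a long block also contributes ≲ h.

In $M_I$, an odd letter followed by an even one has row sums ≲ 1, and an even letter followed by an odd one has column sums ≲ 1, by (3). So $\|M_I\|_{\max}\lesssim1$ always, and $\|M_I\|_{\max}\lesssim h$ if there is a long block.

If there is a long block, we obtain $V_{uv}\lesssim\zeta^{2g}h^2\le\zeta^2h^2$. Otherwise each block has fewer than 2b odd letters, so g ≥ ℓ/(2b) ≥ 6/ε + 2. Then $V_{uv}\lesssim\zeta^{2g}\lesssim\zeta^2m^{-6}\le\zeta^2h^2$. There are constantly many sets I, which proves (8).

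Now let ψ ≤ 1. Every letter then has row and column sums ≲ 1, and every noise scalar is at most ψ², since $s^2/d=t^2\psi^2$. Apply the same expansion to Ẑ and to $\widehat Y^\top$, treating the two end letters of the latter as links.

With a long block, one noisy letter contributes ψ², the block and $M_I$ each contribute h, and everything else contributes ≲ 1. Without a long block there are at least 6/ε + 2 blocks. One noisy letter contributes ψ², and at least 6/ε + 1 other blocks each contribute ≲ 1/Λ. In both cases $V_{uv}\lesssim\psi^2h^2$, which proves (9).

**Step 2: accepted edges.** We have $h/\theta=m^{4\delta}$ and $\zeta\le2m^{-5\delta}$. So the error in (8) is below θ/2, and an accepted edge has $Z_{uv}\ge\theta/2$.

If ψ > 1, then (6) and (7) give $p_{vu}\lesssim t\psi^2m^{4\delta}$. Since E is at level t,

$$\sum_{\text{accepted}}p_{vu}^2\lesssim t\psi^2m^{4\delta}\cdot tNd=m^{4\delta}Ns^2.$$

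If ψ ≤ 1, then (6), (7) and (9) give

$$\Big|o-\frac{p_{vu}}{p_{uv}}\Big|\lesssim t\psi\Big(\frac h\theta+\frac{h^2}{\theta^2}\Big)\lesssim\frac{s\,m^{8\delta}}{\sqrt d}.$$

The map o ↦ o/(1+o) is 1-Lipschitz on [0, ∞). The total squared error is therefore $\lesssim m^{16\delta}Ns^2\le\Lambda^2Ns^2$. This proves Part 1.

**Step 3: rejected edges.** Let $Z^*_{uv}$ be the contribution to $(W_\ell)_{uv}$ from walks with distinct vertices. Such a walk has its i-th edge colored i, for every i, with probability $c=(2\ell+1)^{-(2\ell+1)}$.

The contribution of correctly colored walks lies in $[0,Z^*_{uv}]$ and has mean $cZ^*_{uv}$. It is thus at least $cZ^*_{uv}/2$ with probability at least c/2. W.h.p., for each edge, this happens for one of the colorings. A rejected edge has $Z_{uv}\le2\theta$ for every coloring, and so $Z^*_{uv}\lesssim\theta$.

The trace of $(F'D')^{\ell+1}$ is a sum over closed walks. The entries of D sum to at most N, so walks with distinct vertices contribute $\lesssim\theta N=m^{-\delta}$.

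Any other closed walk splits, after one of constantly many rotations, into two closed walks at a vertex x. By (R1) and Lemma 9, the possible shorter walks at any given x have total weight $\lesssim(1+\psi)/d\le\zeta^2$. The longer walk consists of one D-arc and a long word $W_i$. Summed over x, its weight is ≲ hN. These walks therefore contribute $\lesssim m^{3\delta}/\Lambda\le m^{-\delta}$.

Finally, (1) gives

$$F'D'=t^{-1}F'\operatorname{diag}(w)^{-1}F'^\top\operatorname{diag}(w).$$

This is similar to a positive semidefinite matrix, so all its eigenvalues are nonnegative. Hence

$$\rho(F'D')^{\ell+1}\le\operatorname{tr}\big((F'D')^{\ell+1}\big)\lesssim m^{-\delta}.$$

This proves Part 2. □

## Proof of Lemma 11

Let E′ be the rejected set and ρ = ρ(F′D′). For nonnegative matrices, the spectral radius is monotone in the entries and is at least the smallest row sum. So in every nonempty set of live edges within E′, some non-isolated u ∈ U satisfies

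$$\sum_{v\sim u}p_{uv}\sum_{u'\sim v}p_{vu'}\le\rho\,td^2. \tag{10}$$

Here ∼ denotes adjacency by live edges.

*Part 1.* For each non-isolated vertex, offer its outgoing live arcs as a candidate. By (10), some candidate has weight at most $d\sqrt\rho$. Apply Lemma 4 with T = N and q = d. It selects one arc of every edge, with total weight

$$\lesssim N(dm^{-2a}+s\sqrt d)\lesssim m^{-2a}Nd.$$

At least half of these arcs leave the same side. Name that side V, and keep the corresponding edges.

*Part 2.* Let d′ = |E′|/(2N) = Ω(d). Before each step, discard the live edges at every u ∈ U that has fewer than d′ of them. At most |E′|/2 edges are discarded in total.

For each remaining non-isolated u, offer the candidate

$$C(u)=\{(v,u'):v\sim u,\ u'\sim v\}.$$

Each choice isolates at least d′ vertices of V. So T = O(N/d) and q = d².

Take u as in (10). Using $1=p_{uv}+p_{vu}$ and (R1), the weight of C(u) is

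$$\lesssim\rho\,td^2+\big(td(1+\psi)\big)^2\lesssim\rho\,td^2+t^2d^2+s^2d\lesssim m^{-a}td^2.$$

The last step uses $t\le m^{-a}$ and $s^2d\le td^2/\Lambda$. Also $s\sqrt q=sd\le td^2/\Lambda$. By Lemma 4, the chosen arcs have total weight $\lesssim m^{-a}tNd$. They cover every edge that was not discarded, and for large m these edges are at level $tm^{-a/2}$. □

## Proof of Proposition 12

If $d\le\Lambda\bar s^2$, the total squared error is at most $Ndb_0^2\lesssim\Lambda Ns^2$.

Otherwise $t_0\ge m^{-2}$, so the loop has O(1/a) iterations. Each iteration that does not return keeps at least one eighth of E. Thus all sets encountered are large, and a constant fraction of the piece is estimated. If the algorithm returns inside the loop, Lemma 10 bounds the error.

Suppose it reaches the last line. If an estimate is kept, then $p_{vu}>b_0$ and its error is at most $b_0$. If it is replaced by zero, then $p_{vu}\le3b_0$. Either way, the squared error is at most $3b_0p_{vu}$. The total is at most $3b_0t_0Nd\lesssim\Lambda Ns^2$. □

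## Proof of Theorem 13

Group the pairs by multiplicity into ranges [κ, 2κ), with κ a power of two, and use κ comparisons of each pair. Subdivide each group by the first binary digit at which the two item labels differ. This gives O(log² m) simple bipartite graphs.

In each graph, decompose the unestimated edges by Lemma 6, run Algorithm 2 on every piece, and repeat. W.h.p. each round estimates a constant fraction of the remaining edges, so O(log m) rounds suffice. The number of looks per edge has a polylogarithmic bound that does not depend on s. Use this bound as K in Lemma 3. If a budget is exceeded, stop and output 1/2.

By Lemma 6 and Proposition 12, the squared error in one graph is w.h.p. $\lesssim nm^\delta\Lambda^2s_0^2/\kappa$. Each edge is counted fewer than 2κ times in the theorem, so the total is $\lesssim nm^{2.1\varepsilon}/\beta^2$. The failure event adds $m\cdot m^{-\omega(1)}$ to the expectation. Running the construction with ε/3 in place of ε gives the claim. □

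## Proof of Theorem 14

Divide the sample into three equal parts. At the cost of a constant factor, take each to have size m.

*Prediction with known β.* Consider replacing each outcome in the first part by a fair coin, independently with probability 1/2. The result follows the flipped BTL condition with parameter β/2. By Theorem 13, the expected squared error for p at a uniformly random position I is $O(nm^{\varepsilon-1}/\beta^2)$. Conditioning on position I having been replaced at most doubles this.

To predict a pair {i, j}, put it at a uniformly random position I with a fair coin as its outcome. Randomize the other outcomes as above, and run the algorithm of Theorem 13. When {i, j} is drawn from μ, this is exactly the conditioned experiment.

Do this for all pairs, and set $\widehat P_{ij}=\frac12+\beta(\hat p_{ij}-\frac12)$. Then $\mathbf E\|\widehat{\mathbf P}-\mathbf P\|_\mu^2=O(nm^{\varepsilon-1})$.

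*Unknown β.* Construct one matrix for each multiple of $m^{-2}$ in (0,1]. Replacing β by the nearest such value changes **P** by at most $m^{-2}$ entrywise, and the law of the sample by at most 1/m in total variation. So one matrix has expected error $O(nm^{\varepsilon-1})$.

Choose among the matrices by least squares on the second part. For bounded regression, the chosen matrix has expected error at most twice the best error plus O(log m / m) (Györfi et al., 2002, Theorem 7.1). This proves the first claim.

*Ranking.* Let $\hat\mu$ be the empirical distribution of pairs in the third part, and define $\widehat{\mathcal L}$ using $\hat\mu$ in place of μ. Put $e=\|\widehat{\mathbf P}-\mathbf P\|^2_{\hat\mu}$. A permutation σ* that sorts the true scores in decreasing order has $\widehat{\mathcal L}_{\widehat{\mathbf P}}(\sigma^*)\le e$.

Minimizing $\widehat{\mathcal L}_{\widehat{\mathbf P}}$ is a weighted feedback arc set problem. Theorem 2(3) therefore gives $\hat\sigma$ with $\widehat{\mathcal L}_{\widehat{\mathbf P}}(\hat\sigma)\lesssim e$. Since $x_+^2\le2y_+^2+2(x-y)^2$, we also have $\widehat{\mathcal L}_{\mathbf P}(\hat\sigma)\lesssim e$.

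By Bernstein's inequality and a union bound over permutations, with probability at least 1 − 1/m,

$$\mathcal L_{\mathbf P}(\sigma)\le2\widehat{\mathcal L}_{\mathbf P}(\sigma)+O(n\log m/m)\quad\text{for all }\sigma.$$

Finally, $\mathbf Ee=\mathbf E\|\widehat{\mathbf P}-\mathbf P\|^2_\mu$. Using ε/2 in place of ε absorbs the logarithms. □

## Proof of Corollary 15

Some permutation agrees with every strict preference in **P**. This remains true in limits, since there are finitely many permutations. The excess error of σ is therefore

$$2\sum_{i\ne j}\mu_{ij}\big(P_{ij}-\tfrac12\big)_+\mathbf 1(\sigma(i)<\sigma(j)).$$

Apply $x\le x\mathbf 1(x<\gamma)+x^2/\gamma$, valid for x ≥ 0, and then Theorem 14. □

## Proof of Proposition 16

Take k + 1 = ⌊n/2⌋ disjoint pairs. Give each of the first k probability $q=\min(1/k,\,1/(64\gamma^2m))$, and give the last the remainder. On each pair, independently choose the preference probability to be 1/2 ± γ with a uniform sign. Since γ < β/2, every such choice is realized by positive scores.

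Changing one of the first k signs changes the law of the sample by Kullback–Leibler divergence at most

$$mq\,\frac{4\gamma^2}{1/4-\gamma^2}\le\frac13.$$

By Pinsker's inequality, any estimator gets that sign wrong with probability at least 1/4. A wrong sign costs at least qγ² in either squared loss, and 2qγ in excess disagreement. Summing over the k pairs proves the claim. □
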